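\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\HB}{\hfill$\Box$\medskip}
\newcommand{\PF}{\noindent\emph{Proof}. }

\title{Rounding the corner of the H-index\\ makes it NP-hard to manipulate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The H-index is the side of the largest square that fits under an author's citation curve. De Keijzer and Apt showed that one can decide in polynomial time whether merging articles can increase it. We ask what happens if the square is replaced by another shape. For convex shapes whose integer dilations can be computed efficiently we give a complete answer: the problem is polynomial for rectangles and strongly $\NP$-complete for all other shapes. This follows from a general hardness criterion that applies, among others, to Woeginger's w-index and Kosmulski's $h^{(2)}$-index. We also show that the minimum of three rectangular indices can be $\NP$-hard to improve.
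\end{abstract}

\section{Introduction}

Draw the citation counts of a researcher as a bar chart, in decreasing order. The \emph{H-index} of Hirsch~\cite{Hir05} is the side of the largest square that fits in the corner of this chart. Other figures have been proposed for the same role. Van Eck and Waltman~\cite{EW08} use rectangles with a fixed ratio of sides, and the $h^{(2)}$-index of Kosmulski~\cite{Kos06} asks for $k$ articles with $k^2$ citations each. The \emph{w-index} of Woeginger~\cite{Woe08} uses a triangle: it asks for $k$ articles cited at least $1,2,\ldots,k$ times, respectively. Gagolewski and Grzegorzewski~\cite{GG09} use quarters of $\ell_p$-balls, and Frittelli and Peri~\cite{FP12} allow an arbitrary increasing family of curves.

Google Scholar lets authors \emph{merge} their articles. De Keijzer and Apt~\cite{KA13} studied this operation under the assumption that the citation counts of merged articles add up. They proved that reaching a prescribed H-index is strongly $\NP$-complete, but that merges which increase the H-index can be found in polynomial time whenever they exist. They therefore called for a measure that is computationally hard to manipulate.

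Van Bevern et al.~\cite{BKNSW16} obtained such hardness by changing the rules of merging. Improving the H-index is $\NP$-hard if only some pairs of articles may be merged, and also if an article that cites several parts of a merged article is counted only once. Pavlou and Elkind~\cite{PE16} carried the study over to the g-index and the i10-index.

We keep the original rules and change the figure instead. To see why this matters, take seven articles cited $5,4,3,3,3,2,1$ times. Their w-index is $5$, and each of the first three articles is one citation short of what a w-index of $6$ requires. Yet a single merge, of two articles cited $3$ times, gives $6,5,4,3,2,1$. The merged article overtakes two others, which slide down to places where less is asked of them. In a square all places ask the same, so nothing is gained by sliding. We are led to two questions.

\begin{itemize}
\item For which shapes is it easy to decide whether merging can improve the index?
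\item If several indices are easy to improve, is their minimum easy to improve as well?
\end{itemize}

As far as we know, neither question has been considered before, even in the case of the triangle.

\section{Three results}

As in~\cite{KA13}, an \emph{output} is a finite multiset $S$ of positive integers, given as a list, and $\sum S$ is the sum of its elements. We denote these elements by $s_1\ge s_2\ge\cdots$ and put $s_i=0$ for $i>|S|$. We write $S\succeq R$ if $s_i\ge r_i$ for all $i$. Equivalently, the elements of $R$ can be matched with distinct elements of $S$ that are at least as large.

A \emph{benchmark sequence} is a sequence of outputs
\[
\varnothing=R^0\preceq R^1\preceq R^2\preceq\cdots
\]
such that $R^k$ can be written out in unary in time polynomial in $k$, and $|R^k|\ge k^{\delta}$ for some $\delta>0$ and all large $k$. It defines the \emph{index}
\[
f(S)=\max\{k \mid S\succeq R^k\}.
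\]
This is a discrete version of the definition in~\cite{FP12}. Our two assumptions ensure that $f(S)$ is bounded by a polynomial in $|S|$ and can be computed in polynomial time.

A partition of $S$ is \emph{improving} if the multiset of the sums of its parts has a larger index than $S$. Each fixed index $f$ gives rise to the following problem, which is in $\NP$.

\paragraph{Improvement problem for $f$} Given an output $S$, decide whether it has an improving partition.

\medskip
Think of $R^k$ as the set of \emph{boxes} $(i,j)$ with $1\le j\le r^k_i$. A box is \emph{new at step $k$} if it belongs to $R^k$ but not to $R^{k-1}$. A \emph{line} is a row ($i$ fixed) or a column ($j$ fixed). Let $\rho(k)$ be the least number of lines that contain all boxes new at step $k$. For the H-index one row and one column suffice. Our first result says that the problem is hard whenever polynomially many lines are needed, however the new boxes are arranged.

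\begin{theorem}\label{thm:one}
Let $f$ be the index of a benchmark sequence. Suppose that for some $\varepsilon>0$ we have $\max_{j\le k}\rho(j)\ge k^{\varepsilon}$ for all large $k$. Then the improvement problem for $f$ is strongly $\NP$-complete.
\end{theorem}

The w-index and the $h^{(2)}$-index both have $\rho(k)=k$, so both are strongly $\NP$-hard to improve.

Some condition of polynomial growth is needed here. Suppose that $f(S)=k$ and that $d$ boxes are new at step $k+1$. If $|S|\ge |R^k|+d$, then we improve $S$ by spending one spare article on each new box. Otherwise an improving partition involves fewer than $d$ merges, and we can try all $|S|^{O(d)}$ possibilities. So if step $k$ adds only $k^{o(1)}$ boxes, the problem can be solved in subexponential time.

Next, a \emph{shape} is a nonincreasing function $\varphi:[0,\ell)\to(0,\infty)$, where $0<\ell<\infty$. Put
\[
r^k_i=\Big\lceil k\,\varphi\Big(\frac{i-1}{k}\Big)\Big\rceil \qquad (1\le i\le\lceil \ell k\rceil).
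\]
We call $\varphi$ \emph{efficient} if these numbers can be computed in time polynomial in $k$. They then form a benchmark sequence, and we denote its index by $h_\varphi$. In words, $h_\varphi(S)$ is the largest integer $k$ such that the region under $\varphi$, dilated by $k$, fits in the bar chart of $S$. With $\ell=1$, the shape $\varphi(x)=1$ gives the H-index and $\varphi(x)=1-x$ gives the w-index.

\begin{theorem}\label{thm:two}
Let $\varphi$ be an efficient shape.
\begin{enumerate}
\item[(i)] If $\varphi$ is constant, then the improvement problem for $h_\varphi$ can be solved in polynomial time.
\item[(ii)] If $\varphi'\neq0$ on a set of positive measure, then the improvement problem for $h_\varphi$ is strongly $\NP$-complete.
\end{enumerate}
One of the two cases applies whenever $\varphi$ is absolutely continuous on $[0,\ell)$, and in particular whenever the region under $\varphi$ is convex.
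\end{theorem}

Part (i) is a modest extension of the result of~\cite{KA13} from squares to rectangles. Part (ii) shows how special that result is. It already applies when the outer corner of the unit square is rounded off by a circular arc of arbitrarily small rational radius.

One might now guess that a bounded $\rho$ makes the problem easy. The last result refutes this, unless $\mathsf{P}=\NP$, and answers our second question.

\begin{theorem}\label{thm:three}
Let $f(S)$ be the largest $k$ such that $s_k\ge 9k$, $s_{2k}\ge 7k$ and $s_{4k}\ge 5k$, or $0$ if there is no such $k$. The improvement problem for $f$ is strongly $\NP$-complete.
\end{theorem}

This index is the minimum of three indices covered by Theorem~\ref{thm:two}(i), and its $\rho$ is bounded. A similar effect is known in voting, where hybrids of easily manipulated rules can be hard to manipulate~\cite{EL05}. We leave open the classification of the shapes not covered by Theorem~\ref{thm:two}, such as general step functions.

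So measures of the kind requested in~\cite{KA13} are plentiful, and some had already been proposed for other reasons. As in voting, the protection concerns only the worst case. An author with enough spare articles can improve any of these indices.

\section{Proofs of the theorems}

We say that $S$ \emph{covers} $R$ if we can give each element $r$ of $R$, called a \emph{requirement}, its own \emph{group} $T_r\subseteq S$ with $\sum T_r\ge r$, the groups being disjoint. Thus $S$ has an improving partition iff it covers $R^{f(S)+1}$. We write $\uplus$ for the union of multisets with multiplicities added.

We use two problems that are $\NP$-complete even when their numbers are written in unary~\cite[problems SP15 and SP16]{GJ79}.
\begin{itemize}
\item 3-PARTITION. Given $3m$ integers strictly between $\sigma/4$ and $\sigma/2$, with total $m\sigma$, can they be split into $m$ parts of sum $\sigma$? Such parts are necessarily triples.
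\item Numerical 3-dimensional matching (N3DM). Given three lists $(a_i)$, $(b_j)$, $(c_l)$ of $m$ positive integers each, with total $m\sigma$, can they be split into $m$ triples of sum $\sigma$, each with one number from each list?
\end{itemize}

\noindent\textbf{Proof of Theorem~\ref{thm:one}}.
We need four lemmas. The first one lets us ignore the requirements that are met exactly.

\begin{lemma}\label{lem:cancel}
$S\uplus C$ covers $R\uplus C$ iff $S$ covers $R$.
\end{lemma}

\PF The `if' part is clear. For the converse it suffices to treat $C=\{c\}$. Delete the added requirement $c$, which frees its group $T_c$. If the added article $c$ lies in the group of another requirement, replace it there by the elements of $T_c$. \HB

The second lemma describes the sliding seen in the introduction. Say that a multiset $X$ \emph{spans} a set $P$ of integers if we can choose for each $x\in X$ an interval of $x$ consecutive integers so that these intervals together contain $P$. Let $P^-=\{p-1\mid p\in P\}$.

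\begin{lemma}\label{lem:span}
Let $P$ be a finite nonempty set of integers greater than $1$, and let $\sum X<\min P$. Then $P^-\uplus X$ covers $P$ iff $X$ spans $P$.
\end{lemma}

\PF Suppose that $X$ spans $P$, and assign each point to an interval that contains it. If $p_1<\dots<p_t$ are assigned to the interval of $x$, then $x\ge p_t-p_1+1$. Give the group $\{p_1-1,x\}$ to $p_t$, and the group $\{p_{i+1}-1\}$ to $p_i$ for $i<t$.

Conversely, take a cover. As $\sum X<\min P$, each group $T_p$ contains an element of $P^-$, and hence exactly one. Call it $\pi(p)-1$, so that $\pi$ is a permutation of $P$. The other elements of $T_p$ come from $X$ and sum to at least $p-\pi(p)+1$. Lay their intervals end to end, starting at $\pi(p)$. They then contain every integer $q$ with $\pi(p)\le q\le p$. Now let $q\in P$. The permutation $\pi$ cannot map $\{p\in P\mid p\ge q\}$ into the smaller set $\{p\in P\mid p>q\}$. So $\pi(p)\le q\le p$ for some $p$. \HB

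Spanning is a one-dimensional form of the non-uniform $k$-center problem~\cite{CGK16}. If we could place the points freely, its hardness would follow directly from 3-PARTITION, much as for the burning of path forests~\cite{BBJRR17}. The difficulty is that $P$ must be taken from a set $D$ dictated by the index. We know only that $D$ is large. It could, for instance, resemble a Cantor set and have no evenly filled stretches. We therefore build a reduction that depends only on the \emph{order} of certain distances. The next lemma finds distances in the right order in every large set.

\begin{lemma}\label{lem:frame}
Let $K\ge2$ and $L=\lceil\log_2K\rceil$. In every set $Q\subseteq\{0,\ldots,K-1\}$ with $|Q|\ge64(n+1)L^3$ we can find in polynomial time points $y,z$ and $n$-element subsets $U,V,W$ such that
\begin{equation}\label{eq:frame}
0<z-w<u-y<z-v<v'-y
\end{equation}
for all $u\in U$, $v,v'\in V$ and $w\in W$.
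\end{lemma}

\PF The diameter of a subset of $Q$ with at least two points lies in one of the $L$ ranges $[d,2d)$ with $d=1,2,4,\ldots,2^{L-1}$. We apply the pigeonhole principle to these ranges three times.

Form $64L^3$ disjoint runs of $n+1$ consecutive points of $Q$. Keep $64L^2$ of them with diameters in a common range $[d_1,2d_1)$, and call them 1-blocks. Unite consecutive 1-blocks in fours, and keep $16L$ of the unions with diameters in a common range $[d_2,2d_2)$. These are the 2-blocks. Unite consecutive 2-blocks in fours, and keep four of the unions with diameters in a common range $[d_3,2d_3)$. These are the 3-blocks. Discard all points outside them, and let $y$ and $z$ be the least and the greatest remaining point.

Let $W$ be the last 1-block without $z$. Take $U$ from the last 1-block of the first 2-block, and $V$ from the first 2-block of the last 3-block. Then
\[
0<z-w<2d_1,\quad 3d_1<u-y<2d_2,\quad 3d_2<z-v<2d_3,\quad 3d_3<v'-y,
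\]
which gives (\ref{eq:frame}). \HB

We can now show that every polynomially dense set contains hard instances of spanning.

\begin{lemma}\label{lem:embed}
For each $\eta\in(0,1]$ there are a polynomial $p_\eta$ and a polynomial time algorithm with the following property. It receives a unary N3DM instance $I$ and a set $D$ of positive integers with $|D|\ge p_\eta(|I|)$ and $|D|\ge(\max D)^\eta$. It returns a nonempty set $P\subseteq D\setminus\{1\}$ and a multiset $X$ with $\sum X<\min P$, such that $X$ spans $P$ iff $I$ is a YES-instance.
\end{lemma}

\PF Call $(i,j,l)$ \emph{admissible} if $a_i+b_j+c_l=\sigma$. Let $M$ be the number of admissible triples, and $M_i$ the number of those with first index $i$. If some $M_i$ is $0$, or some number in the lists exceeds $\sigma$, then $I$ is a NO-instance and we return $P=\{\max D\}$ and $X=\varnothing$. Otherwise put
\[
\gamma=\lceil2/\eta\rceil,\qquad n=\max(m^3,\sigma,n_0),\qquad K=n^{2\gamma}.
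\]
Here $n_0\ge2$ depends only on $\eta$ and is so large that $n^2/2\ge64(n+1)\lceil\log_2K\rceil^3$. We choose $p_\eta$ so that $|D|\ge K^{18}$. The proof has four steps.

\medskip\noindent\emph{Step 1: finding a scale.}
For $t=0,1,\ldots$, \emph{window} number $t$ of level $j$ is the set of integers in $[tK^j,(t+1)K^j)$. A window of level $j\ge1$ consists of $K$ windows of level $j-1$, which we call its \emph{slots} and number from $0$ to $K-1$. Its \emph{pattern} is the set of the numbers of the slots that meet $D$. The window is \emph{rich} if its pattern has at least $n^2$ elements.

We claim that some level has at least $K^7$ rich windows. Let $o_j$ be the number of windows of level $j$ that meet $D$, and let $J$ be the least integer with $K^J>\max D$. Then $o_0=|D|$ and $o_J=1$. If the claim fails, then $o_{j-1}\le n^2o_j+K^8$ for all $j\ge1$, and so $|D|\le n^{2J}(1+K^8)$. Moreover,
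\[
n^{2(J-1)}=K^{(J-1)/\gamma}\le(\max D)^{\eta/2}\le|D|^{1/2}.
\]
Hence $|D|^{1/2}\le n^2(1+K^8)<K^9$, a contradiction.

Fix such a level and let $h$ be the length of its slots. Discard the rich windows with number at most $2n$. Of the other rich windows keep those with an even number or those with an odd number, whichever are more. At least $(K^7-2n-1)/2>nK^5$ windows are kept, and no two of them are adjacent.

\medskip\noindent\emph{Step 2: finding a pattern whose small subsets recur.}
We use a deletion argument of the kind familiar from dependent random choice~\cite{FS11}. Call a 5-element subset of $\{0,\ldots,K-1\}$ \emph{rare} if it is contained in the patterns of fewer than $n$ kept windows. Fewer than $nK^5$ kept windows have a pattern with a rare subset. So some kept window has a pattern with no rare subset.

Let $Q$ consist of the even elements or the odd elements of that pattern, whichever are more. Then $|Q|\ge n^2/2$, and Lemma~\ref{lem:frame} gives $y,z,U,V,W$ in $Q$. We enumerate the three sets as
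\[
u_1>\dots>u_n,\qquad v_1<\dots<v_n,\qquad w_1>\dots>w_n .
\]
By (\ref{eq:frame}), all $u\in U$, $v\in V$ and $w\in W$ satisfy
\begin{equation}\label{eq:order}
y<u<v<w<z\qquad\text{and}\qquad v-y<\min(w-y,\ z-u).
\end{equation}

\medskip\noindent\emph{Step 3: the construction.}
Give each admissible triple $(i,j,l)$ its own kept window whose pattern contains
\[
y,\quad u_{a_i},\quad v_{b_j},\quad w_{c_l},\quad z .
\]
This can be done greedily, since $M\le n$ and none of these sets is rare. Pick a point of $D$ in each of these five slots. The five points form the \emph{gadget} of the triple, and we refer to them briefly as its points $y,u,v,w,z$. Let $P$ be the union of the gadgets.

For even $d$, an \emph{interval of reach $d$} is an interval of $(d+1)h$ consecutive integers. Such an interval can be placed so as to contain two given points of a gadget iff their slot numbers differ by at most $d$. Indeed, if they differ by at most $d$, both points lie within $d+1$ consecutive slots. Otherwise, by parity, they differ by at least $d+2$, and $d+1$ full slots lie between the points.

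Let $X$ consist of the lengths of the following $2M$ intervals. Those of types 1, 2 and 4 carry a \emph{label} that determines their reach.
\begin{center}
\begin{tabular}{c|l|c|c|c}
type & intervals & label & reach & total\\ \hline
1 & one for each $l$ & $c_l$ & $z-w_{c_l}$ & $m$\\
2 & $M_i-1$ for each $i$ & $a_i$ & $u_{a_i}-y$ & $M-m$\\
3 & $M-m$ equal ones & & $z-v_1$ & $M-m$\\
4 & one for each $j$ & $b_j$ & $v_{b_j}-y$ & $m$
\end{tabular}
\end{center}
All reaches are even and smaller than $K$, so all lengths are at most $Kh$. Hence no interval can meet two gadgets, and $\sum X\le2nKh<\min P$. All of the above takes polynomial time.

\medskip\noindent\emph{Step 4: correctness.}
Suppose that $I$ has a solution. In the gadget of a triple $(i,j,l)$ of the solution, place the type 4 interval of $j$ on $y,u,v$ and the type 1 interval of $l$ on $w,z$. In the gadget of any other triple $(i,j,l)$, place a type 2 interval of $i$ on $y,u$ and a type 3 interval on $v,w,z$. So $X$ spans $P$.

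Conversely, suppose that the intervals are placed so that they contain $P$. Then the following properties hold.
\begin{enumerate}
\item Each gadget meets exactly two intervals: a \emph{left} one containing $y,u$ and a \emph{right} one containing $w,z$.

Indeed, by (\ref{eq:frame}) no reach exceeds $v_n-y$. So by (\ref{eq:order}) no interval contains both $y$ and $w$, or both $u$ and $z$. Each gadget thus meets at least two intervals, and exactly two as there are only $2M$. The one containing $z$ misses $u$, and the one containing $y$ misses $w$.

\item In each gadget, one interval is of type 3 or 4 and contains $v$, and the other is of type 1 or 2.

Indeed, an interval containing $v$ also contains $y$ or $z$, so by (\ref{eq:frame}) it is of type 3 or 4. There are only $M$ such intervals.

\item In $M-m$ gadgets the left interval is of type 2. In the other $m$ gadgets, which we call \emph{selected}, the left interval is of type 4 and the right one is of type 1.

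Indeed, by (\ref{eq:frame}) an interval of type 3 cannot contain both $y$ and $v$, and an interval of type 1 cannot contain both $y$ and $u$. So these $M$ intervals are the right ones. By Property 2, type 3 is then paired with type 2, and type 1 with type 4.
\end{enumerate}

For types 1 and 4 the reach increases with the label, and for type 2 it decreases. So in a selected gadget $(i,j,l)$, the number $b_j$ is at most the label of the left interval, and $c_l$ is at most the label of the right one. In an unselected gadget, $a_i$ is at least the label of the left interval. Summing these inequalities we get
\[
\sum_{\text{selected}}b_j\le\sum_{j=1}^m b_j,\qquad
\sum_{\text{selected}}c_l\le\sum_{l=1}^m c_l,\qquad
\sum_{\text{unselected}}a_i\ge\sum_{i=1}^m(M_i-1)a_i .
\]
The last inequality is equivalent to $\sum_{\text{selected}}a_i\le\sum_{i=1}^m a_i$. But the $m$ selected triples are admissible, so their numbers add up to $m\sigma$, which is the total of the three lists. Therefore each of the inequalities that we summed is an equality.

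It follows that the second and third numbers of the selected triples are rearrangements of the lists $(b_j)$ and $(c_l)$. Also, the first numbers of the unselected triples consist of $M_i-1$ copies of $a_i$ for each $i$, so those of the selected triples are a rearrangement of $(a_i)$. Hence $I$ is a YES-instance. \HB

We now complete the proof of the theorem. Fix positive integers $e$ and $c$ such that $e\varepsilon\ge3$ and $\sum R^k\le k^c$ for all large $k$, and let $\eta=1/(ec)$. Given a unary N3DM instance $I$, compute an equivalent unary 3-PARTITION instance $Y$, with $3m$ numbers and target $\sigma$. Choose an integer $g$, polynomially bounded in $|I|$, that exceeds $p_\eta(|I|)$, $m\sigma$ and a sufficiently large constant. Put $k=g^e$.

By assumption $\rho(j)\ge g^3$ for some $j\le k$. Let
\[
D=\{r^j_i\mid r^j_i>r^{j-1}_i\}.
\]
At least one of the following holds:
\begin{enumerate}
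\item[(a)] $|D|\ge g$;
\item[(b)] for some $t$ there are $g$ rows $i$ with $r^j_i=t\ge r^{j-1}_i+g$.
\end{enumerate}
Indeed, otherwise fewer than $g^2$ rows grow by $g$ or more. The new boxes of the other rows lie in the columns $p-d$ with $p\in D$ and $0\le d<g$, of which there are fewer than $g^2$. This would give $\rho(j)<2g^2$. By trying all $j\le k$ we find in polynomial time a step $j$ for which (a) or (b) holds.

In case (a) we have $(\max D)^\eta\le k^{c\eta}=g\le|D|$, so Lemma~\ref{lem:embed} yields $P$ and $X$. For each $p\in P$ take a row $i$ with $r^j_i=p>r^{j-1}_i$ and lower this entry of $R^j$ by one. Then add $X$, and call the result $S$. Clearly $S\succeq R^{j-1}$. Also, $S$ has fewer elements of size at least $\max P$ than $R^j$ has. So $f(S)=j-1$. By Lemmas~\ref{lem:cancel} and~\ref{lem:span}, $S$ covers $R^j$ iff $X$ spans $P$, that is, iff $I$ is a YES-instance.

In case (b) obtain $S$ from $R^j$ by lowering $m$ of the $g$ entries from $t$ to $t-\sigma$ and adding $Y$. Then $S\succeq R^{j-1}$, and $S$ has fewer elements of size at least $t$ than $R^j$ has. So again $f(S)=j-1$. By Lemma~\ref{lem:cancel}, $S$ covers $R^j$ iff $Y$ together with $m$ copies of $t-\sigma$ covers $m$ copies of $t$. Since $\sum Y<g\le t$, each group of such a cover contains exactly one of the lowered entries. So a cover exists iff $Y$ splits into $m$ parts of sum $\sigma$.

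In both cases $\sum S$ is polynomial in $|I|$, so the problem is strongly $\NP$-hard. \HB

\noindent\textbf{Proof of Theorem~\ref{thm:two}}.
(i) Let $k=f(S)$ for $f=h_\varphi$. The benchmark $R^{k+1}$ consists of $m$ copies of a number $t$, where $m$ and $t$ are polynomial in $|S|$. Since $S\succeq R^k$, at least $m-C$ elements of $S$ are of size at least $t-C$, where the positive integer $C$ depends only on $\varphi$. By tripling $C$ if necessary, we may assume that $t\le C$ or $t\ge3C$. Call an element \emph{heavy} if it is at least $t-C$, and call a group \emph{light} if it has no heavy element.

If a cover exists, then there is one with at most $C$ light groups. Indeed, take a cover that uses all of $S$ and has as few light groups as possible. Suppose it has more than $C$ of them. Then some group contains two heavy elements. Also $t\ge3C$, as otherwise all elements are heavy. Let $G$ be a light group and $G'$ a minimal submultiset of $G$ with $\sum G'\ge C$. Either $G'$ is a single element or $\sum G'<2C$. In both cases $\sum G'<t-C$, so the rest of $G$ also sums to at least $C$. Exchanging $G'$ with one of the two heavy elements gives a cover with fewer light groups, a contradiction.

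So we may look for $\min(C,m)$ unrestricted groups, and require each other group to consist of a heavy element and at most $C$ further elements. Define the \emph{class} of an element $x$ as the pair
\[
\big(\min(x,C),\ \min(\max(t-x,0),C+1)\big).
\]
Whether at most $C+1$ elements form a restricted group of sum at least $t$ depends only on their classes. Hence there is a constant number of kinds of restricted groups, and we can try all $m^{O(1)}$ choices of how many groups of each kind to use.

Each choice prescribes how many elements of each class must be reserved. We test it by dynamic programming over the elements of $S$. A state records the number of elements reserved so far in each class, and the sums of the unrestricted groups, capped at $t$. There are polynomially many states. So we can decide in polynomial time whether a cover exists, and find one if it does.

(ii) Choose $\ell'<\ell$ such that $\varphi'\ne0$ on a subset of $(0,\ell')$ of positive measure. Let $k$ be large, and consider only the rows $i\le\lceil\ell'k\rceil$. Put
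\[
d_i=k\varphi\Big(\frac{i-1}{k}\Big)-k\varphi\Big(\frac{i}{k}\Big).
\]
Take the step function equal to $\min(1,d_i)$ on $[(i-1)/k,i/k)$. As $k\to\infty$, it converges to $\min(1,|\varphi'|)$ at each point of $(0,\ell')$ where $\varphi$ is differentiable. Since $\varphi$ is monotone, this is almost everywhere. By Fatou's lemma there is a $\theta>0$ such that $\sum_i\min(1,d_i)\ge2\theta k$ for all large $k$.

A maximal run of rows with the same entry $r^k_i$ contributes less than $2$ to this sum. Indeed, its last row contributes at most $1$, and the $d_i$ of its other rows add up to less than $1$. So at least $\theta k$ of our rows have pairwise different entries. Their last boxes $(i,r^k_i)$ lie in different rows and different columns.

Let $C=\lceil1/\varphi(\ell')\rceil$. For each of our rows $C\varphi((i-1)/k)\ge1$, and hence
\[
r^{k-C}_i\le\Big\lceil(k-C)\,\varphi\Big(\frac{i-1}{k}\Big)\Big\rceil\le r^k_i-1 .
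\]
So each of these boxes is new at one of the steps $k-C+1,\ldots,k$. At least $\theta k/C$ of them are new at the same step $j$, and then $\rho(j)\ge\theta k/C$. Theorem~\ref{thm:one} now applies.

Finally, an absolutely continuous function whose derivative vanishes almost everywhere is constant. If the region under $\varphi$ is convex, then $\varphi$ is concave, and a bounded nonincreasing concave function on $[0,\ell)$ is absolutely continuous. \HB

\noindent\textbf{Proof of Theorem~\ref{thm:three}}.
Here $R^k$ consists of $k$ copies of $9k$, $k$ copies of $7k$ and $2k$ copies of $5k$. Take a unary 3-PARTITION instance with $3m$ numbers and target $\sigma$. Let $k$ be the least integer with $k\ge\max(m,\sigma,2)$ and $5k\equiv\sigma\pmod3$. Add $(5k-\sigma)/3$ to each of the $3m$ numbers, and call the resulting multiset $X$. Its elements are smaller than $2k$, and $\sum X=5km$. The instance is a YES-instance iff $X$ splits into $m$ triples of sum at least $5k$.

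Obtain $S$ from $R^k$ by subtracting one from $m$ copies of $9k$, from $m$ copies of $7k$ and from $2m$ copies of $5k$, and then adding $X$. Every entry of $R^k$ exceeds the corresponding entry of $R^{k-1}$, and $s_k<9k$. So $f(S)=k-1$. By Lemma~\ref{lem:cancel}, $S$ has an improving partition iff the articles in the following table cover $m$ requirements $9k$, $m$ requirements $7k$ and $2m$ requirements $5k$. The table also gives each article a \emph{weight}.
\begin{center}
\begin{tabular}{l|c|c|c|c}
article & element of $X$ & $5k-1$ & $7k-1$ & $9k-1$\\ \hline
how many & $3m$ & $2m$ & $m$ & $m$\\
weight & 1 & 2 & 3 & 4
\end{tabular}
\end{center}

Suppose that $X$ splits into triples as required. Give each requirement $9k$ two articles $5k-1$, and each requirement $7k$ one article $9k-1$. Give half of the requirements $5k$ one article $7k-1$ each, and the other half one triple each. This is a cover.

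Conversely, take a cover. Since the elements of $X$ are smaller than $2k$,
\begin{itemize}
\item a group of weight at most 2 has sum below $5k$,
\item a group of weight at most 3 has sum below $7k$,
\item a group of weight 4 has sum below $9k$, unless it consists of two articles $5k-1$.
\end{itemize}
So the groups have total weight at least $2m\cdot3+2m\cdot4=14m$. This is the total weight of all the articles. Hence the groups of the requirements $5k$ have weight exactly 3, and the other groups have weight exactly 4.

The requirements $9k$ therefore use up all articles $5k-1$. Each of the $2m$ requirements $5k$ then receives either one article $7k-1$ or three elements of $X$. There are only $m$ articles $7k-1$, so $X$ splits into $m$ triples of sum at least $5k$. As $\sum S$ is polynomial in $m$ and $\sigma$, the problem is strongly $\NP$-complete. \HB

\end{document}
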